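# A Jump in the Worst-Case Exponential Rate that Zames–Falb Bounds Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponentially weighted integral quadratic constraints ($\rho$-IQCs) bound the decay rate of a discrete-time linear plant in feedback with a nonlinearity whose slopes lie in $[0,b]$. We study plants for which the Zames–Falb stability test breaks down at $b=1$, nondegenerately and at a single rational frequency, while the linear loops remain stable. The test then gives the exact stability margin, and the best Zames–Falb rate bound at $b=1-\varepsilon$ is $1-\Theta(\varepsilon)$. We prove that the true worst-case rate over scalar nonlinearities stays below a constant $\rho_0<1$ for all $b<1$. It jumps to $1$ at $b=1$ and equals $1$ on an interval beyond. The hypothesis holds, after normalizing the gain, on an open set of plants. For a second-order example, we also show that polynomial Lyapunov functions of bounded degree need a window of order $\log(1/\varepsilon)$ samples to certify a rate bounded away from $1$, and that such a window suffices.

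## 1 Introduction

A robust stability test guarantees that a feedback loop settles, and a rate bound says how long this takes. Boczar, Lessard and Recht [1] obtained rate bounds by inserting exponential weights into the IQC theory of Megretski and Rantzer [2]. Their main tool for slope-restricted nonlinearities is a weighted family of Zames–Falb constraints. It gives a tight bound in one of their examples and a loose bound in the other.

In this paper, we ask how much a better analysis could gain. We consider an apparently favorable situation, in which Zames–Falb multipliers find the stability margin exactly. One might expect the true rate and the certified rate to approach $1$ together as the margin is approached.

We show that this expectation fails when the margin is set by a single rational frequency, in the sense of Definition 2. The certified time constant $1/(1-\rho)$ diverges, but the true one stays bounded, uniformly over scalar nonlinearities. Operating at distance $\varepsilon$ from the margin costs only an additive delay of order $\log(1/\varepsilon)$.

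**A special case.** The plant

$$
G(z)=-\frac{7z}{4z^2-2z+2}\tag{1}
$$

has the same poles as the loose example of [1]. In feedback with $\Delta$, it gives

$$
4y_{k+1}=2y_k-2y_{k-1}-7\Delta(y_k).
$$

Every linear gain in $[0,1]$ yields the rate $1/\sqrt2$. The off-by-one multiplier proves stability for slopes in $[0,b]$ whenever $b<1$. This is exact, because $\Delta(y)=\min\{y,6\}$ has the periodic orbit $17,\,6,\,-16$. For small $\varepsilon>0$, our results give the following rates, where $\rho_0<1$ and $c>0$ do not depend on $\varepsilon$.

| | $b=1-\varepsilon$ | $b=1+\varepsilon$ |
|---|---|---|
| Best Zames–Falb bound | $1-\Theta(\varepsilon)$ | no decay certified |
| Worst gradient nonlinearity on $\mathbb R^2$ | $1-\Theta(\varepsilon)$ | at least $1+c\varepsilon$ |
| Worst scalar nonlinearity | at most $\rho_0$ | exactly $1$ |

The last row is our main result. It rests on a constraint that links different amplitudes. A trajectory can follow the periodic orbit for $T$ steps only if the graph of $\Delta$ is within about $e^{-cT}$ of a particular broken line. That line is straight near the origin. Hence $\Delta$ cannot support another slow passage until the amplitude has fallen by a factor of about $e^{-cT}$. Each long delay is therefore followed by a proportionally long period of fast decay.

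Section 2 recalls the known rate test, and Section 3 proves the main theorem. Section 4 bounds the size of Lyapunov certificates, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendix.

**Related work.** The bounds of [1, 5] use causal versions of the multipliers in [3, 4]. Noncausal extensions appear in [6, 7, 8], and numerically they almost close the gap in the loose example of [1]; see [7]. Van Scoy and Lessard [9] study exactness over all signals that satisfy given IQCs, which is a larger class than static nonlinearities generate.

The phase condition in our hypothesis is the multiplier limitation of Zhang, Carrasco and Heath [10]. Seiler and Carrasco [11] constructed the corresponding periodic orbits and staircase nonlinearities, and we build on their construction. For Polyak's heavy-ball method, Badithela and Seiler [12] identified the exact threshold $9+4\sqrt5$.

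The Zames–Falb stability test is exact when the dimension of the nonlinearity is unrestricted [13]. Kharitenko [14] recently showed that it can fail for a stable scalar loop, in which case its rate bounds fail too. The gap found here occurs although the stability test is exact. In example (1), it also persists for every Lyapunov test of fixed window and degree.

Pasechnyuk-Vilensky and Takáč [16] determined the dimension-free rate of Polyak's method and showed that it is analytic at the threshold. Planar cycles and spirals give lower bounds in [15, 16, 17], and our Proposition 3 adapts that idea. For arbitrarily time-varying gains, the worst-case rate is a joint spectral radius and is continuous [18]. We know of no earlier proof that the rate over static scalar nonlinearities can be discontinuous.

Logarithmic passage times near a nonsmooth fold are known for scalar differential equations [19]. Here they must be established uniformly over the nonlinearity and then summed over amplitudes. Lower bounds on the complexity of Lyapunov functions for switched linear systems appear in [20].

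## 2 Notation and preliminaries

Let $G(z)=C(zI-A)^{-1}B$ be a real single-input single-output plant with $n$ states. We consider the loop

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\Delta(y_k).\tag{2}
$$

A *solution* satisfies the first two equations. A *trajectory of $\Delta$* satisfies all three. The unit circle is $\mathbb T$, and a matrix is Schur if its eigenvalues lie strictly inside $\mathbb T$. The letters $c$ and $K$ denote positive constants that depend only on the realization and may change between occurrences.

Let $\mathcal S_b^d$ be the set of $b$-Lipschitz gradients of convex functions on $\mathbb R^d$ with $\Delta(0)=0$. For $d>1$, the plant acts on each coordinate separately. The class $\mathcal S_b:=\mathcal S_b^1$ consists of the scalar functions that vanish at zero and have slopes in $[0,b]$. If $x$ is a trajectory of $\Delta$ and $s>0$, then $x/s$ is a trajectory of $\Delta(s\,\cdot)/s$, which belongs to the same class.

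The *worst-case rate* $\rho_d(b)$ is the infimum of all $\rho>0$ for which there is a $\Gamma$ such that

$$
\|x_k\|\le \Gamma\rho^k\|x_0\|\qquad\text{for all }k,\ x_0\text{ and }\Delta\in\mathcal S_b^d .
$$

Our lower bounds use individual nonlinearities, so they remain valid if $\Gamma$ may depend on $\Delta$.

A *multiplier* is a finite sum $M(z)=1-\sum_{j\in\mathbb Z}m_jz^{-j}$ with $m_j\ge0$ and $\sum_jm_j\le1$. We write

$$
F=1-G,\qquad F_b=1-bG=bF+1-b.
$$

We use the following known facts.

**Theorem 1 (Zames–Falb tests [1–8]).** *Let $A$ be Schur, let $M$ be a multiplier, and let $\Delta\in\mathcal S_b^d$.*

1. *If $y\in\ell_2$ and $u=\Delta(y)$, then $\langle u,M(by-u)\rangle\ge0$.*
2. *If $\operatorname{Re}(MF_b)>0$ on $\mathbb T$, then every trajectory of $\Delta$ is in $\ell_2$.*
3. *Suppose that $\rho\in(0,1)$, $A/\rho$ is Schur, $\sum_jm_j\rho^{-|j|}\le1$, and $\operatorname{Re}[M(z)F_b(\rho z)]>0$ on $\mathbb T$. Then $\rho_d(b)\le\rho$.*

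For causal $M$, the substitution $h_j=\rho^jm_j$ gives the constraint $\sum_j\rho^{-2j}h_j\le1$ of [1]. We denote by $\rho_{\rm ZF}(b)$ the infimum of the rates certified by part 3.

## 3 Frequency-domain condition for a jump

We normalize the stability margin to $b=1$ by absorbing a gain into $G$.

**Definition 2.** The plant is *critical* if the following conditions hold.

- **(C1)** Both $A$ and $A+BC$ are Schur.
- **(C2)** For some $N\ge3$ and some primitive $N$th root of unity $\omega$,
$$F(\omega)=-\varphi e^{\mathrm i\pi/N},\qquad \varphi>0,\qquad\varphi\ne F(1).$$
- **(C3)** Some multiplier $M$ with $M(\omega)\ne0$ satisfies
$$\operatorname{Re}(MF)\ge c|R|^2\ \text{ on }\mathbb T,\qquad R(z):=(z-1)(z-\omega)(z-\bar\omega).$$

By (C1), $F$ has no zeros in $|z|\ge1$, and $F(1)>0$. By (C2), every multiplier satisfies

$$
\operatorname{Re}[M(\omega)F(\omega)]
=-\varphi\Big(\cos\frac\pi N-\sum_jm_j\operatorname{Re}\big(\omega^{-j}e^{\mathrm i\pi/N}\big)\Big)\le0 .\tag{3}
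$$

This is the obstruction of [10]. Condition (C3) says that it is the only obstruction and that the contact is of second order. A zero at $z=1$ is allowed because $M(1)=0$ when $\sum_j m_j=1$.

For the rest of this section, the plant is critical. We first determine what the multipliers certify.

**Proposition 3.** *For $0<b<1$, all trajectories with $\Delta\in\mathcal S_b^d$ are in $\ell_2$. For all sufficiently small $\varepsilon>0$,*

$$
1-K\varepsilon\le\rho_2(1-\varepsilon)\le\rho_{\rm ZF}(1-\varepsilon)\le1-c\varepsilon,
\qquad \rho_2(1+\varepsilon)\ge1+c\varepsilon .
$$

*Proof.* The upper bound perturbs $M$, and the lower bounds use planar spirals. See Appendix A.1. ∎

The lower bound applies to every analysis that is also valid for gradients on $\mathbb R^2$, whatever its multipliers or their order.

We turn to scalar nonlinearities. Write $R(z)=\sum_{j=0}^3R_jz^j$, and define the *residual* of a trajectory by

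$$
r_k=\sum_{j=0}^3R_jx_{k+j}.
$$

**Proposition 4.** *Every trajectory of every $\Delta\in\mathcal S_1$ satisfies $\sum_{k\ge0}\|r_k\|^2\le K\|x_0\|^2$.*

*Proof.* First let $\Delta\in\mathcal S_b$ with $b<1$, so that $x\in\ell_2$. Extend the signals by zero to negative times. Then $y-u=f-Fu$, where $f_k=CA^kx_0$ for $k\ge0$. Apply Theorem 1(1) with slope bound $1$. Together with (C3) and Parseval's identity, it gives

$$
c\|Ru\|^2\le\langle u,MFu\rangle\le\langle u,Mf\rangle .
$$

The zeros of $R$ are simple and lie on $\mathbb T$, so $1/R$ has a bounded impulse response. Hence $|u_k|\le K\sqrt{k+1}\,\|Ru\|$. Since $Mf$ decays exponentially, the right side above is at most $K\|Ru\|\|x_0\|$. Thus $\|Ru\|\le K\|x_0\|$.

The residual is $A^kR(A)x_0$ plus the response of a stable filter to $Ru$, which proves the bound. For $\Delta\in\mathcal S_1$, apply the bound to $b\Delta$ and let $b\uparrow1$ in each finite partial sum. ∎

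A *cycle* is a nonzero trajectory of some $\Delta\in\mathcal S_1$ whose residual vanishes identically. It is $N$-periodic because $R$ divides $z^N-1$. It is a *unit cycle* if $\|x_0\|=1$. Appendix A.2 shows that unit cycles exist and are finite in number, and it fixes a small constant $\eta>0$.

**Definition 5.** A function $\Delta\in\mathcal S_1$ *lingers at scale $s>0$ for time $T\ge N$* if it has a trajectory $x$ such that, for some unit cycle $\bar x$,

$$
\|x_k/s-\bar x_k\|\le\eta\qquad(0\le k\le T).\tag{4}
$$

**Proposition 6.** *There are $\kappa>0$ and $T_0\ge N$ with the following property. Let $x$ be a trajectory of $\Delta\in\mathcal S_1$ with $s=\|x_0\|>0$. If $T\ge T_0$ and $\|r_k\|\le\kappa s$ for $0\le k<T$, then (4) holds for some unit cycle.*

*Proof.* A small residual keeps the trajectory near the set of cycles, and monotonicity of $\Delta$ prevents drift along that set. See Appendix A.3. ∎

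The next proposition is the constraint between amplitudes described in the introduction.

**Proposition 7.** *Suppose that $\Delta\in\mathcal S_1$ lingers at scale $s$ for time $T$.*

1. *If $\Delta\in\mathcal S_{1-\varepsilon}$, then $\varepsilon\le Ke^{-cT}$.*
2. *If $\Delta$ also lingers at a scale $s'\le cs$, for any time, then $s'\le Ke^{-cT}s$.*

*Proof.* In the middle of a long passage, the samples of $\Delta$ form a staircase up to an exponentially small error. See Appendix A.4. ∎

These propositions give the main result.

**Theorem 8 (Jump in the worst-case rate).** *For every critical plant, there are $\rho_0\in(0,1)$, $\varepsilon_0>0$ and $K$ such that the following hold.*

1. *If $0<\varepsilon<1$ and $\Delta\in\mathcal S_{1-\varepsilon}$, then*
$$\|x_k\|\le K\min\{1,\ \varepsilon^{-1/2}\rho_0^{\,k}\}\,\|x_0\|\qquad\text{for all }k.\tag{5}$$
2. *If $\Delta\in\mathcal S_{1+\varepsilon_0}$, then $\|x_k\|\le K\|x_0\|$ for all $k$.*

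*Consequently,*

$$
\rho_1(b)\le\rho_0\quad(0<b<1),\qquad \rho_1(b)=1\quad(1\le b\le1+\varepsilon_0).
$$

*As $b=1-\varepsilon\uparrow1$, the best Zames–Falb time constant exceeds the true one by a factor $\Theta(1/\varepsilon)$.*

*Proof.* For part 1, set $E_j=\sum_{k\ge j}\|r_k\|^2$. If $x_j\neq0$, some $k\ge j$ satisfies $\|r_k\|>\kappa\|x_j\|$. Otherwise Proposition 6 would keep the trajectory away from zero forever, contrary to Proposition 3. Together with Proposition 4, this gives

$$
\kappa^2\|x_j\|^2\le E_j\le K\|x_j\|^2 .\tag{6}
$$

Since $E_j$ is nonincreasing, $\|x_k\|\le K\|x_0\|$.

Fix $k$ with $x_k\ne0$. We divide time into blocks. Put $k_0=0$ and $s_i=\|x_{k_i}\|$. Let $k_i+T_i$ be the first time at or after $k_i$ at which the norm of the residual exceeds $\kappa s_i$, and put $k_{i+1}=k_i+T_i+1$. Stop at the index $I$ with $k_I\le k<k_{I+1}$.

For $i\le I$, let $e_i=\log(E_0/E_{k_i})$. By (6), each block removes a fixed fraction of $E_{k_i}$, and $E_{k_i}$ is comparable to $s_i^2$. Hence

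$$
e_{i+1}-e_i\ge c,\qquad \Big|\log\frac{s_i}{s_j}-\frac{e_j-e_i}{2}\Big|\le K .\tag{7}
$$

In particular, $I\le Ke_I$. There is also an integer $J$, depending only on the realization, such that $j\ge i+J$ makes $s_j/s_i$ small enough for Proposition 7(2).

Call block $i$ *long* if $T_i\ge T_0$, and list the long blocks as $i_1<\dots<i_m\le I$. In each of them, $\Delta$ lingers at scale $s_i$ for time $T_i$. For $l\le m-J$, Proposition 7(2) and (7) give

$$
T_{i_l}\le K\big(1+e_{i_{l+J}}-e_{i_l}\big).
$$

These bounds telescope, with total at most $K(m+Je_I)$. There are at most $J$ remaining long blocks. Each has length at most $K(1+\log(1/\varepsilon))$, by Proposition 7(1). Every other block has length at most $T_0$. Therefore

$$
k\le K\big(1+e_I+\log(1/\varepsilon)\big).
$$

It follows that $E_k\le E_0e^{-e_I}\le K\varepsilon^{-1}e^{-ck}E_0$. Now (6) gives (5).

Suppose that part 2 fails. Then there are $\Delta_m\in\mathcal S_{1+1/m}$ and trajectories from unit initial states with $\sup_k\|x^m_k\|>m$. After passing to a subsequence, $\Delta_m$ converges locally uniformly to some $\Delta\in\mathcal S_1$.

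The trajectories of $\Delta$ are bounded, by part 1 applied to $b\Delta$ as $b\uparrow1$. Their residuals tend to zero by Proposition 4. Thus each of their limit points is either zero or the initial state of a cycle of $\Delta$.

A cycle lingers for arbitrarily long times. Proposition 7(2) therefore shows that the initial states of any two cycles of $\Delta$ have norms within a fixed ratio. Choose an open ball centered at zero, of radius greater than $1$, that contains all these states.

Every trajectory of $\Delta$ starting in the closed ball visits the open ball at a positive time. By compactness and continuous dependence, there is a $T$ such that, for all large $m$, every trajectory of $\Delta_m$ starting in the closed ball returns to it within $T$ steps. Since $\|x^m_{k+1}\|\le K\|x^m_k\|$, the trajectories $x^m$ are uniformly bounded. This contradiction proves part 2.

Finally, the existence of a cycle gives $\rho_1(b)\ge1$ for $b\ge1$. The comparison of time constants follows from Proposition 3. ∎

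**Remark 9.** By (5), reducing the state by a factor $e^{-L}$ takes at most $K(1+L+\log(1/\varepsilon))$ steps. The logarithm cannot be removed. Let $\bar x$ be a unit cycle of $\Delta$, and start a trajectory of $(1-\varepsilon)\Delta$ at $\bar x_0$. Then

$$
\|x_{k+1}-\bar x_{k+1}\|\le K\|x_k-\bar x_k\|+K\varepsilon ,
$$

so this trajectory stays near the cycle for $c\log(1/\varepsilon)$ steps.

## 4 Computation

Proposition 3 leaves room for tests that exploit the scalar structure. Many such tests search for a Lyapunov function built from a window of samples, possibly with Lur'e–Postnikov integrals. We show that, for (1), no fixed window and degree can improve the order of the Zames–Falb bound.

Use the state $x_k=(y_{k-1},y_k)$ for (1), and let $g(y)=\int_0^y\Delta$.

**Definition 10.** A *certificate* for $\Delta$ with window $w\ge1$, degree $D\ge1$ and factor $\rho\in(0,1)$ is a function $V$ of the initial state such that:

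1. $V(x_0)$ is a polynomial of degree at most $D$ in $(x_k,u_k,g(y_k))_{0\le k\le w}$;
2. $V(x_0)>0$ for $x_0\ne0$;
3. for some fixed $\tau\in\{1,\dots,w\}$, we have $V(x_\tau)\le\rho^\tau V(x_0)$ for all $x_0$.

The coefficients may depend arbitrarily on $\Delta$.

**Theorem 11.** *Consider the plant (1), and let $0<\varepsilon<1$. Every certificate for $\Delta(y)=(1-\varepsilon)\min\{y,6\}$ satisfies*

$$
1-\rho\le K\,8^wD^2\varepsilon .
$$

*Conversely, $V(x)=\|x\|^2$ is a certificate for every $\Delta\in\mathcal S_{1-\varepsilon}$, with factor $\rho_0$ and window at most $K\log(2/\varepsilon)$.*

*Proof.* The plant is critical, as verified in Section 5. The converse then follows from (5) by taking $\tau=w$ with $K^2\varepsilon^{-1}\rho_0^w\le1$.

For the first claim, we may assume that $8^w\varepsilon$ is below a small absolute constant, since otherwise the inequality is trivial. Consider initial states near $(17,6)$ with $y_0\le6$. The next three steps use the slopes $1-\varepsilon$, $1-\varepsilon$ and $0$, so the three-step map is affine there. At $\varepsilon=0$, it fixes $(17,6)$ and has linear part

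$$
A(A+BC)^2=\frac1{32}\begin{bmatrix}20&34\\18&37\end{bmatrix}.
$$

This positive matrix has one eigenvalue in $(0,1)$ and one in $(1,2)$. For small $\varepsilon$, the affine map, extended to the plane, therefore has a fixed point $x^\varepsilon=(17,6)+O(\varepsilon)$. It also has an eigenvalue $\lambda\in(1,2)$ with an eigenvector $v=(v_1,1)$, where $v_1$ is bounded.

Put $\xi(s)=x^\varepsilon-sv$. For $K\varepsilon\le s\le c$, three steps of the actual loop take $\xi(s)$ to $\xi(\lambda s)$. Let $s_0=K\varepsilon$ and $s_1=c2^{-w}$. By our assumption, $4^ws_0\le s_1/2$.

For $s\in[s_0,s_1]$, the sequence of slopes is fixed throughout the window. Hence $P(s)=V(\xi(s))$ is a positive polynomial of degree at most $2D$ on this interval. Applying the decrease condition three times gives

$$
P(\lambda^\tau s)\le\rho^{3\tau}P(s)\tag{8}
$$

whenever both arguments lie in the interval.

Let $s_*$ maximize $P$ on $[s_0,s_1]$. By (8), $s_*<\lambda^\tau s_0$, so $\lambda^\tau s_*\le4^ws_0$. Markov's inequality bounds the derivative of a polynomial of degree $m$ on an interval of length $\ell$ by $2m^2/\ell$ times its maximum modulus. Thus $|P'|\le16D^2P(s_*)/s_1$, and

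$$
1-\rho\le1-\rho^{3\tau}\le\frac{P(s_*)-P(\lambda^\tau s_*)}{P(s_*)}
\le\frac{16D^24^ws_0}{s_1}\le K8^wD^2\varepsilon .\qquad∎
$$

A factor bounded away from $1$ thus requires degree $\Omega(\varepsilon^{-1/2})$ if the window is fixed. If the degree is fixed and at least two, the required window is $\Theta(\log(1/\varepsilon))$.

## 5 Examples

### 5.1 Second-order plants

For $(\sqrt3-1)/2<\beta<1$, define $G_\beta=1-F$ by

$$
F(z)=\frac{z^2+(1+\beta-\beta^2)z+\beta}{Q(z)},\qquad Q(z)=z^2+(1+\beta-\beta^{-1})z+\beta .
$$

The plant (1) is $G_{1/2}$.

**An exact margin.** Both quadratics have constant term $\beta$ and a middle coefficient of modulus less than $1+\beta$. Their zeros are therefore inside $\mathbb T$, which gives (C1). Expanding the products yields

$$
zF(z)-\beta=\frac{(z^2+z+1)(z-\beta^2)}{Q(z)},
\qquad
\operatorname{Re}\big[(1-z^{-1})F(z)\big]=\frac{\beta\,|z^3-1|^2}{2|Q(z)|^2}\quad(z\in\mathbb T).
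$$

For $\omega=e^{2\pi\mathrm i/3}$, the first identity gives $F(\omega)=-\beta e^{\mathrm i\pi/3}$. Since $F(1)>1>\beta$, condition (C2) holds with $N=3$. The second identity gives (C3) with $M=1-z^{-1}$. Hence $G_\beta$ is critical.

**A loose rate.** For (1), the derivatives in Appendix A.1 are $\theta_b=-\sqrt3$ and $\theta_\rho=3\sqrt3/2$. Therefore

$$
\rho_{\rm ZF}(1-\varepsilon)\ge1-\tfrac23\varepsilon-O(\varepsilon^2),
\qquad\text{while}\qquad \rho_1(1-\varepsilon)\le\rho_0 .
$$

**The heavy-ball method.** Put $\mu=2+2\beta-\beta^{-1}$ and $L=2+2\beta-\beta^2$. The loop of $G_\beta$ is

$$
y_{k+1}=y_k-f'(y_k)+\beta(y_k-y_{k-1}),\qquad f'(y)=\mu y+(L-\mu)\Delta(y).
$$

The value $\beta=(3-\sqrt5)/2$ is Polyak's tuning for $L/\mu=9+4\sqrt5$. Keep this tuning fixed, and let $f$ be $\mu$-strongly convex with an $L'$-Lipschitz gradient. Allow arbitrary initial pairs.

On the line, the rate is at most $\rho_0$ for every $L'<L$, and the iterates remain bounded for $L'$ slightly above $L$. In the plane, the worst-case rate tends to $1$ as $L'\uparrow L$, and the iterates can diverge exponentially as soon as $L'>L$.

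### 5.2 Nearby plants

The equality in (C2) only normalizes the gain, and the phenomenon survives perturbation of the plant.

**Proposition 12.** *Let $G$ be real rational, stable and strictly proper, of any order. If $G$ is sufficiently close to $G_\beta$ in $C^2(\mathbb T)$, then a minimal realization of $b_*G$ is critical for some $b_*$ near $1$.*

*Proof.* The phase of $1-bG_\beta(\omega)$ has a nonzero derivative in $b$ at $b=1$. We can therefore choose $b_*$ so that $\tilde F=1-b_*G$ has the phase required by (C2). The condition $\varphi\ne\tilde F(1)$ persists by continuity, and (C1) follows from Rouché's theorem.

The multipliers $M_j=1-z^{-j}$ with $j\in\{1,4,-2\}$ agree at the cube roots of unity. Thus each $\operatorname{Re}(M_j\tilde F)$ vanishes at those points. For the unperturbed plant, the derivative of $\operatorname{Re}(M_jF)$ along $\mathbb T$ at $\omega$ is $-(j-1)\beta\sqrt3/2$. It has opposite signs for $j=4$ and $j=-2$.

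Hence some convex combination $\tilde M$ close to $M_1$ makes the derivative of $\operatorname{Re}(\tilde M\tilde F)$ vanish at $\omega$. By symmetry, the derivative also vanishes at $\bar\omega$ and at $1$. This function is $C^2$-close to $\operatorname{Re}(M_1F)$, which has positive second derivative at these three points and is positive elsewhere. This proves (C3). ∎

## 6 Conclusion

For critical plants, Zames–Falb multipliers give the exact stability margin, but they overestimate the scalar time constant by an unbounded factor. They capture the behavior of planar gradient nonlinearities, which can sustain a slow spiral at all amplitudes. A scalar nonlinearity cannot do so.

Our proof uses compactness and gives no numerical value for $\rho_0$. It does not cover margins set by several frequencies. The lower bounds concern analyses valid for planar gradients and the certificates of Definition 10, so they do not exclude other $\rho$-IQCs designed for the scalar class. Finding tractable constraints that express Proposition 7 would be a natural next step.

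## A Appendix

### A.1 Proof of Proposition 3

**Stability.** On $\mathbb T$, we have $|1-M|\le1$. Thus $\operatorname{Re}M\ge0$, and $\operatorname{Re}M(\omega)>0$. For $0<b<1$,

$$
\operatorname{Re}(MF_b)\ge cb|R|^2+(1-b)\operatorname{Re}M .\tag{9}
$$

This is positive except possibly at $z=1$, where $F_b(1)>0$. For small $t>0$, Theorem 1(2) therefore applies with the multiplier $(M+t)/(1+t)$. This argument uses only stability of $G$, the inequality $F(1)>0$, and (C3).

**The upper bound.** Let $b=1-\varepsilon$ and $\rho=1-t$. Let $J\ge1$ bound the absolute lags of $M$. The multiplier $M_\rho=\rho^JM+1-\rho^J$ satisfies the coefficient condition of Theorem 1(3), and

$$
M_\rho(z)F_b(\rho z)=\rho^JM(z)F_b(z)+\rho^JM(z)\big(F_b(\rho z)-F_b(z)\big)+(1-\rho^J)F_b(\rho z).
$$

For small $t$ and $\varepsilon$, the real part is positive on a fixed neighborhood of $z=1$. This is immediate if $M(1)>0$. If $M(1)=0$, the real parts of the three terms are at least $0$, $-Kt|z-1|$ and $ct$, respectively.

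Outside that neighborhood, the first term has real part at least $c\varepsilon$ by (9), and the others are $O(t)$. Taking $t$ to be a small multiple of $\varepsilon$ gives $\rho_{\rm ZF}\le1-c\varepsilon$.

**Spirals.** Suppose that $-F_b(\rho\omega)=ae^{\mathrm i\pi/N}$ with $a>0$. Identify $\mathbb R^2$ with $\mathbb C$. Take the solution

$$
u_k=(\rho\omega)^k,\qquad x_k=(\rho\omega I-A)^{-1}Bu_k ,
$$

and define the convex function

$$
h(u)=\frac{a}{2\cos(\pi/N)}\Big(\max_j\operatorname{Re}\big(e^{-\mathrm i\pi/N}\omega^{-j}u\big)\Big)^2 .
$$

The maximum is nonnegative. At $u_k$, it is attained at $j=k$. Hence

$$
by_k-u_k=ae^{\mathrm i\pi/N}u_k\in\partial h(u_k),
$$

that is, $u_k=\operatorname{prox}_h(by_k)$. A proximal map is a $1$-Lipschitz gradient of a convex function [21], and $\operatorname{prox}_h(0)=0$. Thus $\operatorname{prox}_h(b\,\cdot)\in\mathcal S^2_b$, and $\rho_2(b)\ge\rho$.

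Let $\theta(b,\rho)=\arg(-F_b(\rho\omega))$. At $(1,1)$,

$$
\theta=\frac\pi N,\qquad\theta_b=-\frac{\sin(\pi/N)}{\varphi}<0,\qquad\theta_\rho=\operatorname{Im}\frac{\omega F'(\omega)}{F(\omega)} .
$$

If $\theta_\rho\ne0$, the implicit function theorem gives spirals with

$$
\rho=1-(\theta_b/\theta_\rho)(b-1)+O((b-1)^2).
$$

Both lower bounds follow once we show that $\theta_\rho>0$. A negative value would give a growing spiral for some $b<1$, contradicting stability.

Suppose that $\theta_\rho=0$. By Hermite interpolation, choose a real polynomial $H$ in $z^{-1}$ with

$$
H(\infty)=H(1)=H(\omega)=0,\qquad \omega H'(\omega)=-\mathrm i .
$$

Then $H(\omega e^{\mathrm is})=s+O(s^2)$. By (3) and (C3), $M(\omega)F(\omega)$ is purely imaginary. Therefore $\operatorname{Re}(MFH)$ vanishes to second order along $\mathbb T$ at $\omega$ and $\bar\omega$. It does so at $1$ because it is even in the frequency.

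For small $t>0$, the function $\tilde F=F(1+tH)$ consequently satisfies (C2) and (C3), and $\tilde F(1)>0$. The plant $1-\tilde F$ is stable and strictly proper, but it has $\theta_\rho=-t<0$. We have just shown that this is impossible. ∎

### A.2 Structure of the cycles

Put $p=y-u$ and $q=u$. A function $\Delta$ belongs to $\mathcal S_1$ exactly when $p$ and $q$ are nondecreasing functions of $y=p+q$ that vanish at zero. For an $N$-periodic solution, the discrete Fourier coefficients satisfy $\hat p=-F\hat q$ at the $N$th roots of unity. Since $B\ne0$, the input $u_k$ is a linear function of $x_k$ and $x_{k+1}$.

**Classification.** Let $\delta=\pi/(2N)$. By (C2), every cycle has the form

$$
p_k=a\varphi\cos(\psi_k+\delta)-F(1)t,\qquad q_k=a\cos(\psi_k-\delta)+t,\qquad e^{\mathrm i\psi_k}=\omega^ke^{\mathrm i\psi_0},\tag{10}
$$

with $a\ge0$. If $a=0$, then $p_kq_k\ge0$ forces $t=0$. Hence $a>0$.

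With $\chi=(\psi_k+\psi_l)/2$, we have

$$
(p_k-p_l)(q_k-q_l)=4a^2\varphi\sin^2\!\Big(\frac{\psi_k-\psi_l}2\Big)\sin(\chi+\delta)\sin(\chi-\delta).
$$

As $k\not\equiv l \pmod N$ vary, $\chi$ takes every value in $\psi_0+2\delta\mathbb Z$ modulo $\pi$, because $N\ge3$. All these products are therefore nonnegative exactly when $\psi_0$ is an odd multiple of $\delta$.

Take the phases in $(-\pi,\pi)$. Their absolute values are $\delta,3\delta,\dots,(2N-1)\delta$, and their signs alternate in this order. Let $v_j$ be the point $(p,q)$ with $|\psi|=(2j-1)\delta$. If the phase of $v_j$ is positive, then $v_{j+1}$ has the same $p$ and a strictly smaller $q$. If it is negative, the roles of $p$ and $q$ are exchanged. Thus $v_1,\dots,v_N$ are the vertices of a staircase whose segments alternate in direction.

The function $p+F(1)q$ does not depend on $t$. It decreases strictly along the staircase, from a positive value at $v_1$ to a negative value at $v_N$. Monotonicity requires the origin to be comparable with every vertex in the componentwise order, so the origin must lie on the staircase. For given $a$ and $\psi_0$, exactly one $t$ achieves this. Conversely, that staircase, extended with constant $q$, defines a function in $\mathcal S_1$, as in [11]. Hence unit cycles exist and are finite in number.

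The origin is not a vertex. If it were, then

$$
\varphi\cos(\psi+\delta)+F(1)\cos(\psi-\delta)=0 .
$$

The two cosines would have strictly opposite signs. Since $\psi$ and $\pi/2$ are multiples of $\delta$, this forces $|\psi|=\pi/2$. Then $\varphi=F(1)$, contrary to (C2).

**Choice of $\eta$.** Choose $\eta$ smaller than half of every $\|\bar x_k\|$, over all unit cycles. Also require that (4), with $s=1$, keep $p_k,q_k,y_k$ for $k<T$ within $\ell_0/3$ of their values on the cycle. Here $\ell_0>0$ is the least of all segment lengths and all $|\bar y_k|$. In particular, (4) preserves the signs of the outputs and the strict order of outputs belonging to different vertices, with gaps bounded below.

**Level samples.** Fix a unit cycle. Each residue of time modulo $N$ corresponds to one vertex. Period $i$ consists of the times $iN,\dots,iN+N-1$.

One coordinate, $p$ or $q$, is constant on the segment from $v_j$ to $v_{j+1}$. For any solution, let $\ell_j^+(i)$ and $\ell_j^-(i)$ be the values of that coordinate at the times in period $i$ corresponding to $v_j$ and $v_{j+1}$. We call these numbers the *level samples*. They include both coordinates at each interior vertex and one coordinate at each endpoint.

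**Lemma 13.** *There are a row vector $W$ and weights $\alpha_j>0$ such that the following hold for all solutions.*

1. *For every $i$,*
$$Wx_{iN}-Wx_{(i+1)N}=\sum_{j=1}^{N-1}\alpha_j\big(\ell_j^+(i)-\ell_j^-(i)\big).\tag{11}$$
2. *An $N$-periodic solution whose level samples vanish is zero.*
3. *$Wx_{iN}$ is a fixed linear combination of the level samples in periods $i,\dots,i+n-1$.*

*Proof.* Define the periodic sequences

$$
\lambda_k=\frac{\sin(\psi_k+\delta)}{\varphi},\qquad\nu_k=-\sin(\psi_k-\delta),\qquad W_k=\sum_{j\ge0}\lambda_{k+j}CA^j .
$$

Then $W_k=\lambda_kC+W_{k+1}A$. Since $\overline{G(\omega)}=1+\varphi e^{-2\mathrm i\delta}$,

$$
W_{k+1}B=\varphi^{-1}\operatorname{Im}\big(e^{\mathrm i(\psi_k+\delta)}\overline{G(\omega)}\big)=\lambda_k-\nu_k .
$$

It follows that

$$
W_kx_k-W_{k+1}x_{k+1}=\lambda_kp_k+\nu_kq_k .
$$

Sum over a period, and put $W=W_0$. The samples $\ell_j^\pm$ receive the coefficients $\pm\sin(j\pi/N)/\varphi$ if they are values of $p$, and $\pm\sin(j\pi/N)$ if they are values of $q$. The other two samples receive the coefficient zero. This proves part 1.

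In part 2, at most two of the numbers $p_k,q_k$ in a period are nonzero. Recall that $\hat p=-F\hat q$ and that $F$ has no zeros on $\mathbb T$. If either sequence vanishes, both do, and then $x=0$ because $A$ is Schur. Otherwise each has exactly one nonzero sample per period. Their Fourier coefficients then have constant modulus, so $|F(1)|=|F(\omega)|$. This contradicts (C2).

For part 3, by linear algebra it suffices to show that $Wx_0=0$ whenever the level samples in the first $n$ periods vanish. Select one level sample at each time, periodically. Its vanishing imposes either $u_k=y_k$ or $u_k=0$.

Let $\Phi$ be the one-period state map under this linear feedback. Let $S$ map the initial state to its level samples in the first period. Then $x_0$ belongs to

$$
U=\bigcap_{i=0}^{n-1}\ker S\Phi^i ,
$$

which is $\Phi$-invariant by the Cayley–Hamilton theorem. By part 2, $I-\Phi$ is injective on $U$, so it maps $U$ onto $U$. By (11), $W(I-\Phi)$ vanishes on $U$. Hence $W$ vanishes on $U$. ∎

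### A.3 Proof of Proposition 6

Suppose that the proposition fails. After scaling, there are counterexamples $x^m$ with nonlinearities $\Delta_m\in\mathcal S_1$, unit initial states, lengths $T_m\to\infty$, and residual bounds $\kappa_m\to0$.

Pass to a subsequence along which $x_0^m$ converges and $\Delta_m\to\Delta$ locally uniformly. The trajectories converge at each fixed time to a unit cycle $\bar x$ of $\Delta$.

Let $k_m\le T_m$ be the first time at which $\|x^m_k-\bar x_k\|>\eta$. Then $k_m\to\infty$, and the states up to time $k_m$ are uniformly bounded. Pass to a further subsequence along which $k_m$ is constant modulo $N$ and $x^m_{k_m+j}$ converges for every $j\le0$.

The limit is a trajectory of $\Delta$ on a half-line with zero residual, so it is $N$-periodic. Extend it periodically, align its time index with that of $\bar x$, and call it $x'$. By periodicity, it is within $\eta$ of $\bar x$ at all times. It differs from $\bar x$ at the time corresponding to $k_m$.

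The trajectories $x'$ and $\bar x$ use the same $\Delta$, and their outputs have the same strict order across vertices. Their level samples therefore satisfy

$$
\ell_j^+(x')\ge\ell_j^-(x'),\qquad
\ell_j^+(x')\ge\ell_j^-(\bar x)=\ell_j^+(\bar x)\ge\ell_j^-(x').
$$

Since $x'$ is periodic, (11) forces equality in the first inequality for every $j$. All level samples of $x'-\bar x$ then vanish. Lemma 13(2) gives $x'=\bar x$, a contradiction. ∎

### A.4 Proof of Proposition 7

Scale so that $s=1$. We may assume $T\ge4nN$, since bounded $T$ is covered by enlarging $K$. Consider the periods that end before time $T$.

The outputs corresponding to $v_j$ exceed those corresponding to $v_{j+1}$, even in different periods. By monotonicity, there are numbers $t_j$, independent of $i$, with

$$
\ell_j^+(i)\ge t_j\ge\ell_j^-(i).
$$

Put $\sigma_i=\sum_j(\ell_j^+(i)-\ell_j^-(i))$. Then $|\ell_j^\pm(i)-t_j|\le\sigma_i$, and (11) gives

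$$
Wx_{iN}-Wx_{(i+1)N}\ge c\sigma_i .\tag{12}
$$

Let $W_*$ be the linear combination in Lemma 13(3), evaluated with each $\ell_j^\pm$ replaced by $t_j$. Define

$$
d_m=Wx_{mnN}-W_*,\qquad 0\le m\le\bar m:=\lfloor T/(nN)\rfloor .
$$

These numbers are nonincreasing and bounded in modulus by $K$. For $m<\bar m$, Lemma 13(3) and (12) give

$$
|d_m|\le K\sum_{i=mn}^{mn+n-1}\sigma_i\le K_1(d_m-d_{m+1}),
$$

where we may take $K_1>1$.

While $d_m$ is positive, it decreases at each step by at least the factor $1-1/K_1$. Once it is negative, its modulus increases by at least the factor $1+1/K_1$. Boundedness at both ends implies

$$
|d_m|\le Ke^{-c\min\{m,\ \bar m-m\}} .
$$

Take $m=\lfloor\bar m/2\rfloor$ and $i=mn$. By (12),

$$
\sigma_i\le K(d_m-d_{m+1})\le Ke^{-cT}.\tag{13}
$$

For part 1, choose a segment on which $p$ is constant. One exists because $N\ge3$ and the directions alternate. Its two outputs in period $i$ differ by at least $c$. If $\Delta\in\mathcal S_{1-\varepsilon}$, the function $y-\Delta(y)$ has slopes at least $\varepsilon$. Hence $\sigma_i\ge c\varepsilon$, and (13) proves the claim.

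For part 2, choose the segment that contains the origin in its interior. Its two outputs in period $i$ enclose an interval $[-c,c]$. By monotonicity, one of the functions $\Delta(y)$ and $y-\Delta(y)$ varies by at most $\sigma_i$ on that whole interval.

If $\Delta$ lingers at scale $s'$, then over one period its outputs have modulus at most $Ks'$, and both $p$ and $q$ vary by at least $cs'$. When $s'$ is below a sufficiently small constant, these outputs lie in $[-c,c]$. Therefore $cs'\le\sigma_i$, and (13) completes the proof. ∎
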